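# Maximum Likelihood Kriging of Smooth Functions That Are Polynomial in Some Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Stein observed that the maximum likelihood estimator (MLE) of a squared exponential range parameter appears not to exist when a response on a grid is polynomial in the corresponding input. We show that on scattered designs the same mechanism lowers the dimension of the prediction problem. Let $n$ design points be drawn independently from a bounded density on $[0,1]^d$, and estimate the scale and all $d$ ranges jointly from exact observations, with the ranges bounded below but not above. Suppose that the response is entire, grows at most like $\exp(C|\zeta|^2)$, and is polynomial in all but exactly $s\ge1$ inputs. Then, almost surely, the uniform prediction error is eventually at most $\exp(-\kappa n^{1/s}\log n)$ for some $\kappa>0$. No method improves the order of this exponent in the worst case. If $s<d$, no choice of ranges from a fixed compact subinterval of $(0,\infty)$ does better than $\exp(-Cn^{1/d}\log^2n)$. For sums of polynomials times exponentials of quadratics, we reduce the logarithmic asymptotics of the estimates and of the reported prediction variance to an explicit finite-dimensional maximization. We also give a necessary and sufficient condition, valid on every design, for the likelihood to be unbounded.

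**Key words.** computer experiment, range parameter, dimension reduction, flat limit, squared exponential covariance function

**AMS subject classifications.** 62M30, 60G15, 41A05

## 1. Introduction

A standard way to emulate an expensive deterministic function $f$ on $[0,1]^d$ is to treat it as a Gaussian random field [18]. For smooth responses one often takes mean zero and covariance $\theta_0K_\theta$, where

$$K_\theta(x,y)=\prod_{u=1}^d e^{-(x_u-y_u)^2/\theta_u}.\tag{1.1}$$

The scale $\theta_0$ and the ranges $\theta=(\theta_1,\dots,\theta_d)$ are then fitted by maximum likelihood. Given design points $X_1,\dots,X_n$, put $z=(f(X_i))_i$, $R_n(\theta)=(K_\theta(X_i,X_j))_{ij}$, and $r(x)=(K_\theta(x,X_i))_i$. The kriging predictor, its variance at unit scale, and the MLE of the scale are

$$\hat f_\theta=r^TR_n^{-1}z,\qquad v_\theta=1-r^TR_n^{-1}r,\qquad \hat\theta_0(\theta)=z^TR_n^{-1}z/n.$$

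The reported prediction variance is $\sigma^2_\theta(x)=\hat\theta_0(\theta)v_\theta(x)$. The profile log-likelihood is $-\frac n2\log(2\pi eV_n(\theta))$, where

$$V_n(\theta)=\hat\theta_0(\theta)\,|R_n(\theta)|^{1/n},\tag{1.2}$$

so an MLE $\hat\theta$ is a minimizer of $V_n$.

Xu and Stein [21] asked what this procedure does to the simple functions on which emulators are usually tested. Their theorems concern the scale parameter for monomials in one dimension, with the range fixed. In exact computations on grids they found that the profile likelihood for $x^p$ increases with the range once $n\ge2p+1$, and is unbounded once $n>2p+1$. They found similar behavior for the Branin function, which is quadratic in its second input. They concluded that likelihood should not be expected to give meaningful inference for a response that is polynomial in some input.

We prove that on scattered designs these are the responses for which likelihood is especially effective. The MLE makes the ranges of the polynomial inputs enormous, and the fitted predictor then converges at the rate appropriate to the number $s$ of remaining inputs. It does so without being told which inputs are polynomial, however strongly they affect the response. For example, if $f(x)=P(x_2)\sin x_1$ with $P$ of degree $p\ge1$, then in the setting of section 3, almost surely,

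$$\frac{\log\hat\theta_1}{\log n}\to1,\qquad \frac{\log\hat\theta_2}{n\log n}\to\frac4{(3p+1)(3p+2)},$$

and the uniform error is eventually at most $\exp(-\kappa n\log n)$. If both ranges are also bounded above, the error is eventually at least $\exp(-C\sqrt n\log^2n)$.

The closest work since [21] is that of Pramanick and Karvonen [15]. In one dimension, with the scale fixed and the range bounded below, they prove lower bounds on range estimates for deterministic responses; for band-limited responses these bounds grow logarithmically in $n$. Scale estimation at a fixed range is studied in [6, 11], infinite range estimates in [9], and estimation under a correct Gaussian model in [13, 16]. Superexponential error bounds with the full dimension $d$ are known for fixed $\theta$ and for $f$ in the reproducing kernel Hilbert space $\mathcal H_\theta$ of (1.1) [17]. A nonzero function that is polynomial in some input lies in no $\mathcal H_\theta$ with finite ranges.

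Three other findings are related in spirit. Priors on the ranges give adaptation to *inactive* inputs in noisy regression [4]. Linear inputs are known empirically to receive long ranges [14]. In linear models, noiseless marginal likelihood favors sparse representations [20]. We know of no earlier result on the convergence rate or the limit of the joint MLE for the responses considered here.

Section 2 determines when the likelihood is unbounded for a fixed set of observations. Section 3 gives expansions for random designs that are uniform over unbounded ranges, and derives the rate of convergence (Theorem 3.3). Section 4 finds the limiting behavior of the estimates for elementary test functions (Theorem 4.1), including the three used in [21]. Section 5 discusses limitations. The proofs are collected in the appendix.

## 2. A fixed set of observations

Fix distinct points $X_1,\dots,X_n$ and data $z\ne0$. For weights $\omega\in[0,\infty)^d$ and a polynomial $P$, let $\deg_\omega P$ be the largest value of $\omega\cdot\alpha$ over the monomials $x^\alpha$ of $P$, with $\deg_\omega0=0$. Let $\deg_\omega z$ be the least such degree of a polynomial that interpolates the data. Define

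$$A(\omega)=\min_B\frac1n\sum_{\alpha\in B}\omega\cdot\alpha,$$

where $B$ ranges over the sets of $n$ monomials that are linearly independent on the design. This is the minimal aberration of algebraic design theory [3].

**Theorem 2.1.** *With $\omega_u=\max(0,\log\theta_u)$,*

$$-\log V_n(\theta)=A(\omega)-\deg_\omega z+O(1)$$

*uniformly over $\theta\in(0,\infty)^d$. Hence the likelihood is unbounded if and only if $\deg_\omega z<A(\omega)$ for some $\omega$.*

*Proof.* See section A.1. ■

The proof applies the familiar flat limit expansion [1, 2, 12] to each input separately. The theorem accounts for the threshold found in [21].

**Corollary 2.2.** (a) *If $d=1$, $f$ is a polynomial of degree $p$, and $n>p$, then the likelihood is unbounded if and only if $n>2p+1$.*

(b) *On a Cartesian grid, the likelihood is unbounded if $f$ is a polynomial of degree at most $p$ in an input that has at least $2p+2$ levels.*

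(c) *Let $n\ge2$, let the design points be independent draws from a density, and let $f\ne0$ be entire. Then the following hold almost surely.*

- *If $f$ is not a polynomial, the likelihood is bounded, and it tends to zero as $\min_u\theta_u\to\infty$.*
- *If $f$ is a polynomial, the likelihood is unbounded for $n$ above a threshold determined by $d$ and the monomials of $f$. Along any sequence on which it diverges, $\hat f_\theta\to f$ pointwise.*

*Proof.* See section A.1. ■

Thus the unbounded likelihood of the Branin function depends on the repeated coordinates of the grid. We now turn to designs without such repetitions.

## 3. Scattered observations

From now on $X_1,X_2,\dots$ are independent draws from a bounded density on $[0,1]^d$, and $\|\cdot\|_\infty$ is the supremum norm on that cube. We fix any $\theta_{\min}>0$ and maximize the likelihood over

$$\Theta=[\theta_{\min},\infty]^d\setminus\{(\infty,\dots,\infty)\}.$$

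An infinite range deletes its input from (1.1). Almost surely no two design points share a coordinate, so $R_n$ is continuous and positive definite on $\Theta$. By Corollary 2.2(c), an MLE $\hat\theta\in\Theta$ exists when $f$ is entire and not a polynomial. Our statements apply to every such maximizer.

Put $w_u=\log(e\theta_u/\theta_{\min})\in[1,\infty]$, and define the *cost* of a multi-index $\alpha\in\mathbb N^d$, $\mathbb N=\{0,1,\dots\}$, by

$$c(\alpha)=\sum_{u=1}^dc_u(\alpha_u),\qquad c_u(j)=j(w_u+\log j),\quad c_u(0)=0.\tag{3.1}$$

Up to a factor $C^{|\alpha|}$, the Taylor coefficient of $x^\alpha$ has variance $\theta_0e^{-c(\alpha)}$ under the model. Let $T_1\le T_2\le\cdots$ be the costs in increasing order, and put $M_n=n^{-1}\sum_{m\le n}T_m$. For $f=\sum f_\alpha x^\alpha$ define

$$\Gamma_n=\inf_\alpha\big\{-2\log|f_\alpha|+(T_n-c(\alpha))_+\big\}.\tag{3.2}$$

These quantities depend on $\theta$ but not on the design. Recall that an entire function has finite order if $|f(\zeta)|\le Ce^{C|\zeta|^\rho}$ on $\mathbb C^d$ for some $C$ and $\rho$.

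**Theorem 3.1.** *Let $f\ne0$ be entire of finite order, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R_n(\theta)$. Almost surely, as $n\to\infty$, uniformly over $\theta\in\Theta$,*

(a) $\max_{m\le n}|\log\lambda_m+T_m|=o(T_n)$;

(b) $\log\hat\theta_0(\theta)=T_n-\Gamma_n+o(T_n)$;

(c) *both $\log v_\theta(X_{n+1})$ and $\log\|v_\theta\|_\infty$ equal $-T_n+o(T_n)$;*

(d) $\log\|f-\hat f_\theta\|_\infty^2\le-\Gamma_n+o(T_n)$.

*Proof.* See section A.2. ■

For fixed finite ranges, $T_n\sim d^{-1}(d!\,n)^{1/d}\log n$. Part (c) therefore gives, for random designs, the exact logarithmic rate of a variance decay that Karvonen and Oates [10] proved for grids and expected to hold more generally.

We always have $M_n\le(1-2^{-d-1})T_n$ (Lemma A.1). Parts (a) and (b) then give

$$-\log V_n(\theta)=\Gamma_n-(T_n-M_n)+o(T_n)\le\Gamma_n-2^{-d-2}T_n\tag{3.3}$$

for large $n$. Comparison with (d) shows that the likelihood itself bounds the error.

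**Corollary 3.2.** *Under the assumptions of Theorem 3.1, almost surely, for all large $n$ and all $\theta\in\Theta$, we have $\|f-\hat f_\theta\|_\infty^2\le V_n(\theta)$.*

Now split the inputs into a set $S$ of size $s\ge1$ and its complement $U$, and suppose that

$$f(x)=\sum_{\beta\in\mathbb N^U,\ |\beta|\le p}F_\beta(x_S)\,x_U^\beta .\tag{3.4}$$

**Theorem 3.3.** *Let $f$ be a nonpolynomial entire function of the form (3.4) with $|f(\zeta)|\le Ce^{C|\zeta|^2}$ on $\mathbb C^d$ for some $C$. There is a $\kappa>0$, depending only on $d$ and $p$, such that almost surely, for all large $n$,*

$$\|f-\hat f_{\hat\theta}\|_\infty\le V_n(\hat\theta)^{1/2}\le\exp(-\kappa n^{1/s}\log n).$$

*Proof.* See section A.3. ■

The next result shows that this order is optimal and that unbounded ranges are needed to reach it.

**Proposition 3.4.** (a) *Given any $n\ge2$ points, there is a polynomial $h$ in $x_S$ that vanishes at them and satisfies $|h(\zeta)|\le e^{|\zeta|^2}$ and $\|h\|_\infty\ge\exp(-Cn^{1/s}\log n)$.*

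(b) *Let $f$ be as in Theorem 3.3 with $s<d$, and let $\theta_{\max}<\infty$. Almost surely, for all large $n$,*

$$\inf_{\theta\in[\theta_{\min},\theta_{\max}]^d}\|f-\hat f_\theta\|_\infty\ge\exp(-Cn^{1/d}\log^2n).$$

*Proof.* See section A.4. ■

In (a), the responses $f+h$ and $f-h$ give the same data. Every method, even one that knows $S$ and chooses its design, errs by at least $\|h\|_\infty$ on one of them.

## 4. Elementary test functions

### 4.1. The limit of the MLE

Consider real-valued functions

$$f=\sum_jP_je^{Q_j},\tag{4.1}$$

where the sum is finite, the $P_j$ are nonzero complex polynomials, and the $Q_j$ are distinct complex polynomials of degree at most two with $Q_j(0)=0$. Complex coefficients allow sines and cosines. Let $S$ be the set of inputs that occur in some $Q_j$, and assume that $s=|S|\ge1$. Then $f$ has the form (3.4).

Put $\ell=s^{-1}\log n$ and $N=n^{1/s}\ell$. Rescale the ranges by

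$$a_u=1+w_u/\ell\quad(u\in S),\qquad b_u=w_u/N\quad(u\in U),$$

recalling that $w_u$ differs from $\log\theta_u$ by a constant. For $(a,b)$ in $\Omega=[1,\infty)^S\times(0,\infty]^U$, define $\tau>0$ and $\Delta$ by

$$\sum_{\beta\in\mathbb N^U}\frac{(\tau-b\cdot\beta)_+^s}{s!\prod_ua_u}=1,\qquad \Delta=\sum_{\beta\in\mathbb N^U}\frac{(\tau-b\cdot\beta)_+^{s+1}}{(s+1)!\prod_ua_u},\tag{4.2}$$

with $0\cdot\infty=0$. Both sums have finitely many nonzero terms. Finally, let

$$G=\min_j\frac{(\tau-\deg_bP_j)_+}{\max(1,\frac12\deg_aQ_j)},\qquad \Phi(a,b)=G-\Delta,\tag{4.3}$$

where $\deg_b$ gives weight zero to the inputs in $S$.

**Theorem 4.1.** *For $f$ as in (4.1) with $s\ge1$, the function $\Phi$ has a positive maximum on $\Omega$, and its set $\mathcal M$ of maximizers is compact. On $\mathcal M$, $b_u$ is finite for every $u\in U$ on which $f$ depends. Almost surely the following hold.*

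(a) *Every subsequence of the rescaled MLE has a further subsequence that converges to a point of $\mathcal M$, and $-N^{-1}\log V_n(\hat\theta)\to\max\Phi$.*

(b) *Along a subsequence with limit $(a,b)$,*

$$\frac{\log\hat\theta_0}N\to\tau-G,\qquad \frac{\log\sigma^2_{\hat\theta}(X_{n+1})}N\to-G,\qquad \limsup\frac{\log\|f-\hat f_{\hat\theta}\|^2_\infty}N\le-G.$$

(c) *If the minimum in (4.3) is attained at some $j$ with $\deg_aQ_j>2$, then the last ratio in* (b) *converges to $-G$.*

*Proof.* See section A.5. ■

The function $\Phi$ depends on which monomials occur in (4.1), but not on their coefficients. At leading order, the fitted ranges therefore reflect the algebraic form of the response rather than the sizes of its effects. By (b), the reported standard error is not too small on the logarithmic scale.

### 4.2. Examples

In the simplest case the MLE determines the degree of the polynomial input.

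**Corollary 4.2.** *Let $f(x)=F(x_1)P(x_2)$, where $P$ is a polynomial of degree $p\ge1$ and $F$ has the form (4.1) with $\max_j\deg Q_j=q\in\{1,2\}$. Put $b^*=4/\{q(3p+1)(3p+2)\}$. Almost surely,*

$$\frac{\log\hat\theta_1}{\log n}\to\frac2q-1,\qquad\frac{\log\hat\theta_2}{n\log n}\to b^*,\qquad\frac{\log\hat\theta_0}{\log\hat\theta_2}\to p,$$

*and $\|f-\hat f_{\hat\theta}\|^2_\infty\le\exp[-\{(2p+1)b^*-o(1)\}n\log n]$.*

*Proof.* See section A.6. ■

After rescaling to the unit square, the Branin function is the sum of a polynomial of degree two in $x_2$ and a cosine in $x_1$. For $J>2$ put

$$y_i(J)=\sum_{j\ge0}(J-j)_+^i,\qquad\varphi(J)=\frac{2J}{y_1(J)}\Big(1-\frac{y_2(J)}{2(J-2)y_1(J)}\Big).$$

**Corollary 4.3.** *For the Branin function, the points of $\mathcal M$ are given by $a=2J/(J-2)$ and $b=a/y_1(J)$, where $J$ maximizes $\varphi$. At these points $G=2J/y_1(J)$. Almost surely,*

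$$\frac{\log\|f-\hat f_{\hat\theta}\|_\infty}{\log\sigma_{\hat\theta}(X_{n+1})}\to1.$$

*Proof.* See section A.6. ■

Numerical evaluation of $\varphi$ gives $J\approx5.50$. On the logarithmic scale this corresponds to $\hat\theta_1\approx n^{2.14}$ and $\hat\theta_2\approx n^{0.175n}$, with both the true error and the reported standard error near $n^{-0.306n}$.

The other two test functions in [21] have $s=d=2$, so that $\tau=\sqrt{2a_1a_2}$ and $\Delta=\tau/3$. For the mixture of Gaussians, $\deg_aQ_j=2\max(a_1,a_2)$. For the trig-exponential function, $\deg_aQ_j=a_1+a_2$. In both cases $G\le\sqrt2$ and $\Delta\ge\sqrt2/3$, with equality in both only at $a=(1,1)$. Hence $\hat\theta_u=n^{o(1)}$ and $\log\sigma^2_{\hat\theta}(X_{n+1})\sim-\sqrt{n/2}\,\log n$.

Friedman's function $10\sin(\pi x_1x_2)+20(x_3-\frac12)^2+10x_4+5x_5$ on $[0,1]^{10}$ [8] has $s=2$. By Theorem 3.3, it is emulated at the rate of a problem with two inputs.

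## 5. Conclusions

A polynomial input drives its range toward infinity. On a sufficiently fine grid this makes the likelihood unbounded, as Xu and Stein suspected. On a random design, for the responses of Theorem 3.3, the MLE exists and removes the polynomial inputs from the power of $n$ in the convergence rate. This also supports their caution about simple test functions: the asymptotic difficulty of such a benchmark can be much lower than its nominal dimension suggests.

The results have several limits. They concern a mean zero model in exact arithmetic without a nugget, and ranges as large as those in section 4 are beyond ordinary floating point computation. The asymptotic theorems use the lower bound $\theta_{\min}$ and require an entire response. Our statements on calibration hold on the logarithmic scale and do not give coverage probabilities. Finally, Corollary 2.2(a) establishes the threshold for unboundedness, but not the monotonicity in the range that was also observed in [21].

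## Appendix A. Proofs for sections 2–4

We begin with six lemmas. Except in section A.1, $C$ denotes a constant that may depend on $d$, $f$, $\theta_{\min}$, the design density, and other fixed quantities, but not on $n$ or $\theta$. We write $T,M,\Gamma$ for $T_n,M_n,\Gamma_n$.

Let $\Lambda_m$ consist of the first $m$ indices in an ordering by cost. It is a *lower set*, meaning that it is closed under decreasing coordinates. Let $\Pi_\Lambda$ be the real span of the $x^\alpha$ with $\alpha\in\Lambda$, and let $\deg\Lambda=\max_{\alpha\in\Lambda}|\alpha|$. Expansion in products of Chebyshev polynomials shows that a polynomial $h$ of degree at most $j$ satisfies

$$\|h\|_\infty\le\sum_\alpha|h_\alpha|\le C^j\|h\|_\infty.\tag{A.1}$$

We use three standard facts about $\mathcal H_\theta$, whose norm is written $\|\cdot\|_\theta$.

- The predictor $\hat f_\theta$ is the interpolant of least norm, and $\|\hat f_\theta\|_\theta^2=n\hat\theta_0(\theta)$.
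- $\mu^TR_n\mu$ is the supremum of $(\sum_i\mu_ig(X_i))^2$ over $\|g\|_\theta\le1$.
- $v_\theta(x)$ is the supremum of $g(x)^2$ over those $g$ with $\|g\|_\theta\le1$ that vanish on the design.

**Lemma A.1.** *The following hold uniformly over $\Theta$.*

(a) *$c(\alpha+\gamma)\le c(\alpha)+c(\gamma)+|\alpha|+|\gamma|$. If $c(\alpha)\le t$, then $|\alpha|\le Ct/\log(e+t)$. For fixed $L\ge1$ and $0<\delta<\frac12$,*

$$\sum_{c(\alpha)\ge t}L^{|\alpha|}e^{-c(\alpha)/2}\le Ce^{-(1/2-\delta)t}.$$

(b) *For $n\ge2$ and $m\le n$, we have $T\ge n^{1/d}(\log n)/C$, $T_m\le2(m/n)^{1/d}T$, and $M\le(1-2^{-d-1})T$.*

(c) *If $0<\delta<1$, $n$ is large, and $m\ge(1-\delta/5)n$, then $T_m\ge(1-\delta)T$.*

*Proof.* (a) The first claim follows from $(i+j)\log(i+j)\le i\log i+j\log j+(i+j)\log2$. The others follow from $c(\alpha)\ge|\alpha|\max\{1,\log(e|\alpha|/d)\}$, which is a consequence of $w_u\ge1$ and Jensen's inequality.

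(b) Some index in $\Lambda_n$ has a coordinate of size at least $n^{1/d}-1$, which gives the first claim. For a positive integer $j$, the map $\alpha\mapsto\lfloor\alpha/j\rfloor$ is at most $j^d$-to-one and divides the cost by at least $j$. So at least $n/j^d$ indices have cost at most $T/j$. Take $j=\lfloor(n/m)^{1/d}\rfloor$ for the second claim and $j=2$ for the third.

(c) Let $u$ minimize $w_u$, and let $K$ be the largest integer with $c_u(K)\le T$. Since $\Lambda_n\subset[0,K]^d$,

$$K\ge n^{1/d}-1.\tag{A.2}$$

For $j\le K$ we have $c_u(j+1)-c_u(j)\le w_u+\log K+2\le3T/K$. Consider a lattice line in direction $u$ that meets $E=\{c<(1-\delta)T\}$. It contains at most $K+1$ points of $E$ and at least $\delta K/3-1$ points with $(1-\delta)T\le c<T$. For large $n$, therefore, $n>\#\{c<T\}\ge(1+\delta/4)|E|$. This gives $|E|<(1-\delta/5)n$. ■

Let $f$ have finite order, and put $k=\lceil C_0T/\log T\rceil$. By Cauchy's estimate, $|f_\alpha|\le C^{|\alpha|+1}|\alpha|^{-|\alpha|/\rho}$. We can therefore fix $C_0$ so that, for large $n$,

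$$c(\alpha)\le2T\ \Rightarrow\ |\alpha|\le k,\qquad\sum_{|\alpha|>k}|f_\alpha|\le e^{-2T},\qquad\sum_{j>k}\frac{\theta_{\min}^{-j}}{j!}\le\frac{e^{-2T}}d.\tag{A.3}$$

Uniformly in $\theta$, we have $k\ge n^{1/d}/C$, $k=o(T)$, and $k\log k=O(T)$.

**Lemma A.2.** (a) *Each $g\in\mathcal H_\theta$ is entire, and its Taylor coefficients satisfy $|g_\alpha|\le C^{|\alpha|}e^{-c(\alpha)/2}\|g\|_\theta$.*

(b) *Let $n$ be large, and let $P$ be a polynomial whose monomials have cost at most $2T$. There is a $g\in\mathcal H_\theta$ with*

$$\|g-P\|_\infty\le e^{-2T}\|P\|_\infty,\qquad \|g\|_\theta\le C^k\max_\alpha|P_\alpha|e^{c(\alpha)/2}.$$

*Proof.* Inputs with infinite range may be omitted. The functions $x^\alpha\exp(-\sum_ux_u^2/\theta_u)$ form an orthogonal basis of $\mathcal H_\theta$, with squared norms $\alpha!(\theta/2)^\alpha$, and the elements of $\mathcal H_\theta$ are entire [19].

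(a) The reproducing property for derivatives gives

$$|\alpha!\,g_\alpha|^2\le\|g\|_\theta^2\,\partial_x^\alpha\partial_y^\alpha K_\theta(0,0)=\|g\|_\theta^2\frac{(2\alpha)!}{\alpha!\,\theta^\alpha}.$$

Hence $g_\alpha^2\le\|g\|^2_\theta4^{|\alpha|}/(\alpha!\theta^\alpha)\le\|g\|_\theta^2(4e^2/\theta_{\min})^{|\alpha|}e^{-c(\alpha)}$.

(b) Take

$$g(x)=P(x)\prod_u\Big[e^{-x_u^2/\theta_u}\sum_{j\le k}\frac{x_u^{2j}}{\theta_u^jj!}\Big].$$

On the cube each bracket lies in $[1-e^{-2T}/d,1]$, which gives the first bound. Expanding the product gives at most $(k+1)^{2d}$ terms, indexed by the exponents $\alpha$ of $P$ and by $\gamma\in\{0,\dots,k\}^d$. Each has squared norm

$$P_\alpha^2\frac{(\alpha+2\gamma)!(\theta/2)^{\alpha+2\gamma}}{\theta^{2\gamma}\gamma!^2}\le P_\alpha^2\,4^{|\gamma|}\alpha!\,\theta^\alpha\le C^kP_\alpha^2e^{c(\alpha)}.$$

The triangle inequality gives the second bound. ■

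The next lemma combines a sample compression argument (cf. [7]) with the Remez inequality of Brudnyi and Ganzburg [5]. That inequality states that if $h$ has degree at most $j$ and $E\subset[0,1]^d$ has volume $|E|>0$, then $\|h\|_\infty\le(4d/|E|)^j\sup_E|h|$. Write $f^{[j]}$ for the Taylor polynomial of $f$ of degree $j$.

**Lemma A.3.** *Fix $0<\varepsilon<1$. Almost surely, the following hold for all large $n$.*

(a) *For every $B\subset\{1,\dots,n\}$ of size $\nu\ge n^{1/(2d)}$, every lower set $\Lambda$ with $|\Lambda|\le(1-\varepsilon)\nu$, and every $h\in\Pi_\Lambda$,*

$$\|h\|_\infty\le(Cn/\nu)^{C\deg\Lambda}\max_{i\in B}|h(X_i)|.$$

(b) *For every $j\ge1$, every lower set $\Lambda$ with $|\Lambda|+1\le(1-\varepsilon)n$ and $\deg\Lambda\le j$, and every $h\in\Pi_\Lambda+\mathbb Rf^{[j]}$,*

$$\|h\|_\infty\le\exp\{Cj+Cj(\log j)/n\}\max_{i\le n}|h(X_i)|.$$

*Proof.* Fix $\eta\in(0,1)$, a set $B$ of size $\nu$, and a space $W$ of polynomials of degree at most $j$ with dimension $m\le(1-\varepsilon)\nu$. Almost surely, an element of $W$ is determined by its values at any $m$ design points. The set $\{h\in W:\max_{i\in B}|h(X_i)|\le1\}$ is then a bounded polytope, on which $\|h\|_\infty$ is maximized at a vertex.

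A vertex is specified by $m$ indices in $B$ and values $\pm1$ at the corresponding points, so there are at most $3^\nu$ candidates. Condition on the $m$ points that define a candidate $h$. If $\{|h|\le1\}$ has design probability at least $\eta$, the Remez inequality gives $\|h\|_\infty\le(C/\eta)^j$. Otherwise, the other $\nu-m$ points all fall in that set with probability at most $\eta^{\varepsilon\nu}$. Thus, outside an event of probability at most $3^\nu\eta^{\varepsilon\nu}$,

$$\|h\|_\infty\le(C/\eta)^j\max_{i\in B}|h(X_i)|\quad\text{for all }h\in W.$$

There are at most $2^{d\nu}$ nonempty lower sets of size at most $\nu$. Indeed, a breadth-first search from the origin identifies such a set by recording which of the $d$ successors of each element belong to it.

For (a), there are at most $(en/\nu)^\nu$ sets $B$ of size $\nu$. With $\eta^\varepsilon=\nu/(3\cdot2^de^2n)$, the total failure probability for that size is at most $e^{-\nu}$. For (b), take $\eta^\varepsilon=j^{-2/n}/(3\cdot2^de)$, which gives at most $e^{-n}j^{-2}$. Sum over $\nu\ge n^{1/(2d)}$ and over $j$, and apply the Borel–Cantelli lemma. ■

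**Lemma A.4.** *Almost surely, $\log\lambda_n\ge-T-o(T)$ uniformly over $\Theta$.*

*Proof.* Fix $0<\delta<1$, and choose $0<\varepsilon\le1/8$ with $2(2\varepsilon)^{1/d}\le\delta/2$. Let $\mu\in\mathbb R^n$, and relabel the points so that $1=|\mu_1|\ge\dots\ge|\mu_n|$. This does not affect Lemma A.3(a). Let $\mathcal P$ be the set of polynomials with $\|P\|_\infty\le1$ whose monomials have cost at most $(1+\delta)T$, and put

$$Y=\max_{P\in\mathcal P}\Big|\sum_i\mu_iP(X_i)\Big|.$$

We show that $Y\ge e^{-Ck}$. Let $\nu_j=\lceil n/2^j\rceil$, and let $J$ be the last index with $\nu_J\ge n^{1/(2d)}$, so that $\nu_J<2n^{1/(2d)}$. Put $y_0=0$ and $y_j=|\mu_{\nu_j+1}|$ for $1\le j\le J$.

For $j<J$, let $m=\lfloor(1-\varepsilon)\nu_j\rfloor$ and $m'=\nu_j+1-m$. For large $n$ we have $m'\le2\varepsilon\nu_j\le(1-\varepsilon)\nu_{j+1}$. Lemma A.3(a) thus applies to $\Lambda_m$ on the first $\nu_j$ points and to $\Lambda_{m'}$ on the first $\nu_{j+1}$ points. Let $L_j\ge1$ be the larger of the two constants. By Lemma A.1, $T_{\nu_j}\le4\cdot2^{-j/d}T$, and so $\deg\Lambda_{\nu_j}\le C2^{-j/(2d)}k$. Therefore

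$$\sum_{j<J}\log L_j\le Ck\sum_{j\ge0}(j+1)2^{-j/(2d)}\le Ck.\tag{A.4}$$

Since $m+m'>\nu_j$, there is a nonzero pair $(P,P')\in\Pi_{\Lambda_m}\times\Pi_{\Lambda_{m'}}$ with

$$P(X_i)=\operatorname{sign}(\mu_i)P'(X_i),\qquad i\le\nu_j.$$

Here $P'\ne0$, since otherwise Lemma A.3(a) would force $P=0$. Normalize so that $\|P'\|_\infty=1$. Then $\|P\|_\infty\le L_j$ and $\max_{i\le\nu_{j+1}}|P'(X_i)|\ge1/L_j$. The monomials of $PP'$ have cost at most $T+T_{m'}+2k\le(1+\delta)T$, so $PP'/L_j\in\mathcal P$. It follows that

$$\frac{y_{j+1}}{L_j^2}\le\sum_{i\le\nu_j}|\mu_i|P'(X_i)^2=\sum_{i\le\nu_j}\mu_i(PP')(X_i)\le L_j(Y+ny_j).$$

Hence $Y+y_{j+1}\le2nL_j^3(Y+y_j)$. Iterating, and using (A.4) and $J\log(2n)=O(k)$, gives $y_J\le e^{Ck}Y$.

By the Borel–Cantelli lemma, for large $n$ any two of the first $n$ points differ by at least $n^{-4}$ in every coordinate. Let $u$ minimize $w_u$. By (A.2), the polynomial $\prod_{i=2}^{\nu_J}(x_u-X_{iu})$ lies in $\mathcal P$. Therefore $n^{-4\nu_J}\le Y+ny_J$. Since $\nu_J\log n=O(k)$, we obtain $Y\ge e^{-Ck}$.

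Apply Lemma A.2(b) and (A.1) to a polynomial that attains $Y$. The resulting $g$ satisfies $|\sum_i\mu_ig(X_i)|\ge Y-ne^{-2T}\ge Y/2$ and $\|g\|_\theta\le C^ke^{(1+\delta)T/2}$. Thus $\mu^TR_n\mu\ge e^{-(1+\delta)T-Ck}$. Since $|\mu|^2\le n$ and $\delta$ is arbitrary, the lemma follows. ■

The rescaling in section 4.1 and the definitions (4.2) make sense for any nonempty set $S$ of inputs.

**Lemma A.5.** *If the rescaled ranges converge to $(a,b)\in\Omega$, then $T/N\to\tau$ and $(T-M)/N\to\Delta$.*

*Proof.* Write $\alpha=(\gamma,\beta)\in\mathbb N^S\times\mathbb N^U$. If $c(\alpha)=O(N)$, then $|\gamma|=O(n^{1/s})$ by Lemma A.1(a), and $\beta$ is bounded. For $\gamma_u=n^{1/s}y$ we have $c_u(\gamma_u)/N=y(1+w_u/\ell)+(y\log y)/\ell$. Hence, uniformly for $|\gamma|=O(n^{1/s})$ and bounded $\beta$,

$$c(\alpha)/N=n^{-1/s}a\cdot\gamma+b\cdot\beta+o(1),\tag{A.5}$$

where the left side tends to infinity if $b\cdot\beta=\infty$. Counting lattice points in simplices gives

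$$\frac1n\#\{c\le tN\}\to\sum_\beta\frac{(t-b\cdot\beta)_+^s}{s!\prod_ua_u}.$$

The limit is continuous and strictly increasing in $t>0$, so $T/N\to\tau$. The second claim follows from $T-M=n^{-1}\int_0^T\#\{c\le t\}\,dt$ and dominated convergence. ■

If $|f(\zeta)|\le Ce^{C|\zeta|^2}$, then Cauchy's estimate with radii $\sqrt{\alpha_u}$ gives

$$f_\alpha^2\le C^{|\alpha|+1}\prod_u\alpha_u^{-\alpha_u}\le C^{|\alpha|+1}(d/|\alpha|)^{|\alpha|}.\tag{A.6}$$

For $f$ as in (4.1), the functions in (3.4) are $F_\beta=\sum_jP_{j\beta}e^{Q_j}$, where $P_{j\beta}$ is the coefficient of $x_U^\beta$ in $P_j$. Let $\mathcal A$ be the finite set of $\beta$ for which some $P_{j\beta}\ne0$. For $\beta\in\mathcal A$ and $a\in(0,\infty)^S$, put $q_\beta=\max\{\deg_aQ_j:P_{j\beta}\ne0\}$. The next lemma rules out cancellation between the terms. Its last step is the classical maximum term argument for entire functions.

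**Lemma A.6.** *Fix $\beta\in\mathcal A$ and $a\in(0,\infty)^S$. Then $F_\beta\ne0$, and $F_\beta$ is a polynomial if $q_\beta=0$. If $q=q_\beta>0$, the following hold.*

(a) *For all $\gamma\ne0$, $\log|f_{(\gamma,\beta)}|\le-q^{-1}(a\cdot\gamma)\log(a\cdot\gamma)+C|\gamma|$.*

(b) *For each $\varepsilon\in(0,1)$ and all large $t$, some $\gamma$ satisfies $|a\cdot\gamma-t|\le\varepsilon t$ and $\log|f_{(\gamma,\beta)}|\ge-(1+\varepsilon)q^{-1}t\log t$.*

*Proof.* The claim for $q_\beta=0$ is immediate. For (a), note that $|F_\beta|\le e^{Cr^q}$ on the torus $|\zeta_u|=r^{a_u}$ when $r\ge1$. Apply Cauchy's estimate with $r^q=\max(1,a\cdot\gamma)$.

Choose $j$ attaining $q_\beta$. For $i\ne j$, choose $u$ with $\partial_u(Q_j-Q_i)\ne0$. The operator $\partial_u-(\partial_uQ_i)$ maps $Pe^{Q_l}$ to $\{\partial_uP+P\,\partial_u(Q_l-Q_i)\}e^{Q_l}$. A high power of it annihilates the $i$th term of $F_\beta$. By comparison of degrees, it does not annihilate the $j$th. Removing the terms one at a time gives a differential operator $D$ with polynomial coefficients such that

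$$h:=DF_\beta=Pe^{Q_j},\qquad P\ne0.$$

In particular, $F_\beta\ne0$. Also $|h_\gamma|\le C(1+|\gamma|)^C\max_{|\gamma'-\gamma|\le C}|f_{(\gamma',\beta)}|$, so it suffices to prove (b) for $h$.

Let $W(r)$ be the maximum of $|h|$ on the torus $|\zeta_u|=r^{a_u}$. Let $\chi$ be the maximum, on the unit torus, of the real part of the terms of $Q_j$ of weighted degree $q$. That real part is a nonzero trigonometric polynomial with mean zero, so $\chi>0$. The part of $P$ of highest weighted degree is nonzero on a dense subset of the unit torus. Hence $\log W(r)\sim\chi r^q$.

Define $r$ by $t=q\chi r^q$. Apply Cauchy's estimate on the tori with parameters $re^{\eta}$ and $re^{-\eta}$. The sums of $|h_\gamma|r^{a\cdot\gamma}$ over $a\cdot\gamma>(1+\varepsilon)t$ and over $a\cdot\gamma<(1-\varepsilon)t$ are then at most

$$\exp[\chi r^q\{e^{q\eta}-q\eta(1+\varepsilon)+o(1)\}]\quad\text{and}\quad\exp[\chi r^q\{e^{-q\eta}+q\eta(1-\varepsilon)+o(1)\}].$$

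For a small fixed $\eta>0$, both are $o(W(r))$. The remaining $O(t^s)$ terms therefore sum to at least $W(r)/2$, so one of them is at least $1$. For that term, $\log|h_\gamma|\ge-(1+\varepsilon)q^{-1}t\{\log t+O(1)\}$. Since $\varepsilon$ is arbitrary, (b) follows. ■

### A.1. Proofs of Theorem 2.1 and Corollary 2.2

In this subsection constants may depend on the design and the data. The symbol $\asymp$ denotes two-sided bounds, in the semidefinite order, that are uniform in $\theta$.

First let $d=1$, with $m$ distinct points. Let $e_j$ be the vector of their $j$th powers, and let $W=(e_0,\dots,e_{m-1})$. We claim that the correlation matrix satisfies $R\asymp\sum_{j<m}e^{-j\omega}e_je_j^T$. For bounded $\theta$ this follows from continuity, since $R\to I$ as $\theta\to0$.

For large $\theta$, write $e^{-(x-y)^2}=\sum E_{jl}x^jy^l$, so that $R=\sum E_{jl}\theta^{-(j+l)/2}e_je_l^T$. Put $D=\operatorname{diag}(\theta^{j/2})_{0\le j<m}$. The vector $\theta^{-j/2}DW^{-1}e_j$ is the $j$th unit vector for $j<m$, and it has norm at most $C^j\theta^{-1/2}$ for $j\ge m$. Hence $DW^{-1}RW^{-T}D\to(E_{jl})_{j,l<m}$. The limit is the covariance matrix of the first $m$ Taylor coefficients of a process with positive spectral density. It is therefore positive definite, and the claim follows.

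For general $d$, let input $u$ take $m_u$ distinct values. Semidefinite inequalities between positive semidefinite matrices are preserved by repeating rows and columns and by Schur products. Thus

$$R_n\asymp\sum_{\alpha\in\mathcal B}e^{-\omega\cdot\alpha}e_\alpha e_\alpha^T,\qquad e_\alpha=(X_i^\alpha)_i,\qquad\mathcal B=\prod_u\{0,\dots,m_u-1\}.$$

On the design, a power $x_u^j$ with $j\ge m_u$ is a combination of lower powers. Restricting to $\mathcal B$ therefore changes neither $A(\omega)$ nor $\deg_\omega z$. The Cauchy–Binet formula gives $\log|R_n|=-nA(\omega)+O(1)$. Also

$$z^TR_n^{-1}z\asymp\min\Big\{\sum_{\alpha\in\mathcal B}e^{\omega\cdot\alpha}P_\alpha^2:\sum_{\alpha\in\mathcal B}P_\alpha e_\alpha=z\Big\}\asymp e^{\deg_\omega z}.$$

The last step holds because $\mathcal B$ has finitely many subsets. The vector $z$ is a bounded combination of the $e_\alpha$ with $\omega\cdot\alpha\le\deg_\omega z$, and its distance from the span of those with $\omega\cdot\alpha<\deg_\omega z$ is bounded below. This proves the expansion. The criterion follows because $A(\omega)$ and $\deg_\omega z$ are positively homogeneous in $\omega$.

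In Corollary 2.2(a), $A(\omega)=(n-1)\omega/2$ and $\deg_\omega z=p\omega$. In (b), take $\omega$ to be the $u$th unit vector, for which $A(\omega)=(m_u-1)/2>p\ge\deg_\omega z$.

For (c), any fixed family of at most $n$ linearly independent entire functions is almost surely independent on the design. Apply this to the countably many such families formed from monomials and $f$. Let $t_1\le t_2\le\cdots$ be the ordered values of $\omega\cdot\alpha$. Then, for all $\omega$,

$$A(\omega)=\frac1n\sum_{m\le n}t_m,\qquad\deg_\omega z=\min(\deg_\omega f,t_n),$$

where $\deg_\omega f=\infty$ if $f$ is not a polynomial. In that case $A(\omega)-\deg_\omega z\le-t_n/n\le-\min_u\omega_u/n$, because $t_1=0$. This proves the first assertion.

If $f$ is a polynomial, then $A(1,\dots,1)$ exceeds its degree for large $n$. Along a sequence with $V_n\to0$, eventually $\deg_\omega z=\deg_\omega f$. Add a new point $x$ to the design, and use primes for the enlarged design. The estimates above give

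$$|f(x)-\hat f_\theta(x)|^2\le v_\theta(x)\,z'^TR'^{-1}z'=\frac{|R'|}{|R_n|}z'^TR'^{-1}z'\le C_xe^{-t_{n+1}+\deg_\omega f}\le C_x'V_n(\theta),$$

which tends to zero.

### A.2. Proof of Theorem 3.1

*Part* (a). Suppose that $\sum_i\mu_iP(X_i)=0$ for all $P\in\Pi_{\Lambda_{m-1}}$. Lemmas A.1(a) and A.2(a) give $\mu^TR_n\mu\le Cn|\mu|^2e^{-(1-2\delta)T_m}$. Such $\mu$ form a subspace of codimension at most $m-1$. The minimax principle therefore gives $\log\lambda_m\le-T_m+o(T)$.

By interlacing and Lemma A.4, there is an $m_0$, independent of $\theta$, such that $\lambda_m\ge\lambda_{\min}(R_m)\ge e^{-(1+\delta)T_m}$ for $m_0\le m\le n$. For $m<m_0$, use $\lambda_m\ge\lambda_{m_0}$ together with $T_{m_0}=o(T)$, which follows from Lemma A.1(b). Since $\delta$ is arbitrary, (a) follows.

*The lower bound in* (b). Let $g=\hat f_\theta$ and $\varrho=\|g\|_\theta=(n\hat\theta_0)^{1/2}$. Almost surely $\varrho\ge|f(X_1)|>0$. Fix a small $\delta$, put $m=\lceil(1-\delta/5)n\rceil$, and let $P=\sum_{\alpha\in\Lambda_m}g_\alpha x^\alpha$. Lemmas A.1(a), A.1(c), and A.2(a) give

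$$\sum_{\alpha\notin\Lambda_m}|g_\alpha|\le C\varrho e^{-(1/2-2\delta)T}.$$

Since $g$ interpolates $f$, it follows from (A.3) that for large $n$ the polynomial $h=f^{[k]}-P$ obeys a bound of the same form at the design points. Apply Lemma A.3(b) with $j=k$ and $\varepsilon=\delta/10$, and then (A.1). Both steps lose only a factor $e^{o(T)}$. Adding back the Taylor tails of $f$ and $g$, and letting $\delta\to0$, we get

$$\|f-g\|_\infty\le\sum_\alpha|f_\alpha-g_\alpha|\le\varrho e^{-T/2+o(T)}.\tag{A.7}$$

With Lemmas A.1(a) and A.2(a), this gives $|f_\alpha|\le\varrho e^{-\min(c(\alpha),T)/2+o(T)}$ uniformly in $\alpha$. By (3.2),

$$T-\Gamma=\sup_\alpha\{2\log|f_\alpha|+\min(c(\alpha),T)\},\tag{A.8}$$

and therefore $2\log\varrho\ge T-\Gamma-o(T)$.

*The upper bound in* (b), *and* (d). Since some $f_\alpha\ne0$, we have $\Gamma\le T+C$. Apply Lemma A.2(b) to $\sum_{c(\alpha)\le T}f_\alpha x^\alpha$, and call the result $\tilde g$. By (A.8) and (A.3),

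$$\|\tilde g\|_\theta\le C^ke^{(T-\Gamma)/2},\qquad\|f-\tilde g\|_\infty\le(k+1)^de^{-\Gamma/2}+Ce^{-2T}.$$

Correct $\tilde g$ by the interpolant of $f-\tilde g$. Lemma A.4 then gives

$$\varrho\le\|\tilde g\|_\theta+(n/\lambda_n)^{1/2}\|f-\tilde g\|_\infty\le e^{(T-\Gamma)/2+o(T)}.$$

Since $\log n=o(T)$, this completes (b). Part (d) follows from (A.7).

*Part* (c). If $\|g\|_\theta\le1$ and $g$ vanishes on the design, the argument for (A.7) with $h=-P$ gives $\|g\|_\infty\le e^{-T/2+o(T)}$. This is the required upper bound on $\|v_\theta\|_\infty$. Conversely,

$$v_\theta(X_{n+1})=1/(R_{n+1}^{-1})_{n+1,n+1}\ge\lambda_{\min}(R_{n+1}).$$

Apply Lemma A.4, noting that $T_{n+1}/T_n\to1$ uniformly by Lemma A.1(c).

### A.3. Proof of Theorem 3.3

By Corollary 3.2, it suffices to find one sequence of ranges for which $V_n$ is small. Take $w_u=1$ on $S$ and $w_u=1+b_0N$ on $U$, where $b_0>0$. Lemma A.5 applies with every $a_u=1$ and every $b_u=b_0$.

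For $|\alpha|\le k$, (3.4) and (A.6) give $2\log|f_\alpha|+c(\alpha)\le pb_0N+Ck$. For $|\alpha|>k$, (A.3) gives $2\log|f_\alpha|+T\le0$. By (A.8), $T-\Gamma\le pb_0N+o(N)$. It follows from (3.3) that

$$-\log V_n\ge\{\tau-\Delta-pb_0-o(1)\}N.$$

By (4.2), $\Delta\le\tau/2$, and $\tau/b_0\to\infty$ as $b_0\to0$. Choose $b_0$, depending only on $d$, $s$, and $p$, so that $\tau\ge4pb_0$. Then $-\log V_n(\hat\theta)\ge\tau N/5$ for large $n$. There are only $d$ possible values of $s$, so $\kappa$ can be taken to depend only on $d$ and $p$.

### A.4. Proof of Proposition 3.4

(a) The polynomials in $x_S$ of degree at most $\lfloor n^{1/s}\rfloor$ in each input form a space of dimension greater than $n$. Hence a nonzero one, $h$, vanishes at the given points. Put $m=s\lfloor n^{1/s}\rfloor$ and normalize so that $\sum|h_\alpha|=1/m!$. Then $|h(\zeta)|\le\max(1,|\zeta|)^m/m!\le e^{|\zeta|^2}$, while (A.1) gives $\|h\|_\infty\ge C^{-m}/m!$.

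(b) On this set of ranges, $T\le Cn^{1/d}\log n$. By Lemma A.4, for large $n$ we have $\hat f_\theta=\sum_i\mu_iK_\theta(\cdot,X_i)$ with $\sum_i|\mu_i|\le e^{2T}$. Choose $u\in U$, and fix the other inputs in $[0,1]$ so that $f$ becomes a nonzero polynomial in $x_u$. Let $h$ be $f-\hat f_\theta$ on this line. It is entire, and $|h(\zeta)|\le e^{CT+C|\zeta|^2}$.

At the real point $x_u=1+(3\theta_{\max}T)^{1/2}$ we have $|\hat f_\theta|\le e^{-T}$, and hence $|h|\ge1/C$ for large $n$. Put

$$W(r)=\max_{|\xi|=r}\big|h\big(\tfrac12+\tfrac14(\xi+\xi^{-1})\big)\big|.$$

Then $W(1)\le\|f-\hat f_\theta\|_\infty$. For some $1<r\le C\sqrt T$, we have $W(r)\ge1/C$ and $W(2r)\le e^{CT}$. Hadamard's three circles theorem gives

$$\log(2r)\log W(r)\le\log2\,\log W(1)+\log r\,\log W(2r).$$

Therefore $\log W(1)\ge-CT\log T\ge-Cn^{1/d}\log^2n$.

### A.5. Proof of Theorem 4.1

We work on the event of probability one on which Theorem 3.1 holds.

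*Step 1: If the rescaled ranges converge to $(a,b)\in\Omega$, then $\Gamma/N\to G$.*

Grouping the terms of (4.3) by $\beta$ gives

$$G=\min_{\beta\in\mathcal A}\frac{(\tau-b\cdot\beta)_+}{\max(1,q_\beta/2)}.$$

Since $\Gamma\le T+C=O(N)$, (A.6) shows that only indices $(\gamma,\beta)$ with $\beta\in\mathcal A$ and $|\gamma|=O(n^{1/s})$ matter in (3.2). Put $y=n^{-1/s}a\cdot\gamma$. If $q_\beta>0$, then Lemma A.6(a) and (A.5) bound the expression in (3.2), divided by $N$, from below by

$$\frac{2y}{q_\beta}+(\tau-b\cdot\beta-y)_+-o(1)\ge\frac{(\tau-b\cdot\beta)_+}{\max(1,q_\beta/2)}-o(1).$$

If $q_\beta=0$, only finitely many $\gamma$ occur and the same final bound holds. Thus $\liminf\Gamma/N\ge G$.

For the reverse inequality, a fixed $\gamma$ with $f_{(\gamma,\beta)}\ne0$ gives $\limsup\Gamma/N\le(\tau-b\cdot\beta)_+$. If this is positive and $q_\beta>0$, apply Lemma A.6(b) with $t=(\tau-b\cdot\beta)n^{1/s}$ and let $\varepsilon\to0$. This gives $\limsup\Gamma/N\le2(\tau-b\cdot\beta)/q_\beta$, which completes the step.

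By (3.3) and Lemma A.5, it follows that

$$-N^{-1}\log V_n\to\Phi(a,b).\tag{A.9}$$

*Step 2: For each $\kappa_0>0$ and all large $n$, the ranges with $-\log V_n\ge\kappa_0N$ have rescalings in a fixed compact subset of $\Omega$.*

Let $u\in S$. Choose $j$ and $\beta$ such that $x_u$ occurs in $Q_j$ and $P_{j\beta}\ne0$. Apply Lemma A.6(b) with weight $1$ on input $u$, weight $1/10$ on the other inputs in $S$, and $\varepsilon=1/10$. Here $q_\beta\ge1$. For large $t$ we obtain $\gamma$ with $a\cdot\gamma\ge0.9t$ and $\log|f_{(\gamma,\beta)}|\ge-1.1t\log t$. By (A.6), $|\gamma|\le3t$, and so $\gamma_u\ge t/2$.

Consequently, for every integer $K\ge1$, some $\alpha$ satisfies

$$\alpha_u\ge K,\qquad-2\log|f_\alpha|\le CK\log(2K).\tag{A.10}$$

In particular, $f$ is not a polynomial, so Theorem 3.3 applies to it.

For each input $u$, let $K_u\ge1$ be the least integer with $c_u(K_u)>T$. By (3.3), (3.2), and (A.10),

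$$\kappa_0N+2^{-d-2}T\le\Gamma\le CK_u\log(2K_u),\qquad u\in S.\tag{A.11}$$

Hence $K_u\ge n^{1/s}/C$ on $S$. The indices with $\alpha_u\le(K_u-1)/(2d)$ for all $u$ have cost at most $T/2$, so there are fewer than $n$ of them. This gives $\prod_{u=1}^dK_u\le(2d)^dn$. Therefore $K_u\le Cn^{1/s}$ on $S$ and $K_u\le C$ on $U$.

Now (A.11) and $\Gamma\le T+C$ give $N/C\le T\le CN$. On $S$, the inequality $(K_u-1)w_u\le T$ gives $w_u\le C\ell$. On $U$, the inequality $c_u(K_u)>T$ gives $w_u\ge N/C$. So the rescaled ranges lie in $[1,C]^S\times[1/C,\infty]^U$.

*Step 3: Parts* (a) *and* (b).

By Theorem 3.3 and Step 2, the rescaled MLE eventually lies in a compact subset of $\Omega$. Every point of $\Omega$ is the limit of the rescalings of some sequence in $\Theta$. Comparing that sequence with the MLE in (A.9) shows that every limit point of the rescaled MLE maximizes $\Phi$. The maximum is positive by Theorem 3.3. This proves (a).

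Applying Step 2 to sequences that converge to maximizers shows that $\mathcal M$ lies in a compact set. It is closed because $\Phi$ is continuous. On $\mathcal M$ we have $G>0$, so $\deg_bP_j<\tau$ for every $j$. Hence $b_u<\infty$ whenever $f$ depends on $x_u$. Part (b) follows from Theorem 3.1, Lemma A.5, and Step 1.

*Step 4: Part* (c).

There is a $\beta\in\mathcal A$ with $q=q_\beta>2$ and $G=2y/q$, where $y=\tau-b\cdot\beta>0$. Fix $0<\eta<\frac14$, and apply Lemma A.6(b) with $t=(1+\eta)yn^{1/s}$. For large $n$ in the subsequence, this gives an index $\alpha$ with

$$c(\alpha)/N=\tau+\eta y+O(\varepsilon),\qquad 2N^{-1}\log|f_\alpha|\ge-G-2\eta y/q-O(\varepsilon).$$

For $g=\hat f_{\hat\theta}$, part (b) and Lemma A.2(a) give $2N^{-1}\log|g_\alpha|\le-G-\eta y+O(\varepsilon)$. Since $q>2$, for small $\varepsilon$ we have $|f_\alpha-g_\alpha|\ge|f_\alpha|/2$. We also have $c(\alpha)\le2T$, and so $|\alpha|\le k$.

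By (A.3), Lemmas A.1(a) and A.2(a), and Theorem 3.1(b), the coefficients of $f-g$ of degree above $k$ have absolute sum at most $e^{-\Gamma/2-T/4}$. Applying (A.1) to the remaining polynomial gives

$$|f_\alpha|/2\le C^k\big(\|f-g\|_\infty+e^{-\Gamma/2-T/4}\big).$$

The last term is negligible, because $2\eta y/q<\tau/4$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\liminf N^{-1}\log\|f-g\|_\infty^2\ge-G$.

### A.6. Proofs of Corollaries 4.2 and 4.3

In both cases $s=1$, $N=n\log n$, and (4.2) reads

$$\sum_{j\ge0}(\tau-jb)_+=a,\qquad\Delta=\frac1{2a}\sum_{j\ge0}(\tau-jb)_+^2.$$

Multiplying $(a,b)$ by a positive constant multiplies $\tau$ and $\Delta$ by that constant.

In Corollary 4.2, $G=(\tau-pb)_+/\max(1,qa/2)$. Along the ray through a maximizer, where $\Phi>0$, the function $\Phi$ increases for $a<2/q$ and decreases for $a>2/q$. Hence $a=2/q$. By homogeneity, it remains to maximize $\tau-\Delta-pb$ at $a=1$ and multiply the solution by $2/q$.

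For $a=1$ and $2/\{(m+1)(m+2)\}\le b\le2/\{m(m+1)\}$, we have $\tau=1/(m+1)+mb/2$ and

$$\frac{d}{db}(\tau-\Delta)=\sum_{j\le m}j(\tau-jb)=\frac m2-\frac{m(m+1)(m+2)}{12}\,b.$$

This derivative is continuous, strictly decreasing on $(0,1]$, and zero for $b\ge1$. It equals $m/3$ at $b=2/\{(m+1)(m+2)\}$. The unique maximizer is therefore $b=2/\{(3p+1)(3p+2)\}$, where $\tau=(3p+1)b$. After multiplying by $2/q$, we get $b=b^*$, $G=(2p+1)b^*$, and $\tau-G=pb^*$. Theorem 4.1 now gives Corollary 4.2.

For the Branin function, $G=\min\{(\tau-2b)_+,2\tau/a\}$. Along the ray through a maximizer, $\Phi$ increases until the two terms are equal and then decreases. With $J=\tau/b>2$, equality means $a=2J/(J-2)$. Also $a=by_1(J)$ and $\Delta=by_2(J)/\{2y_1(J)\}$, so $G=2J/y_1(J)$ and $\Phi=\varphi(J)$. Every $J>2$ gives such a point of $\Omega$, which identifies $\mathcal M$.

At each of these points the minimum in (4.3) is attained by the cosine terms, for which $\deg_aQ_j=a>2$. Parts (b) and (c) of Theorem 4.1 give the stated limit along every convergent subsequence, and hence along the whole sequence.
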